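# Sharp Cooling Laws for HJ-Prox-based PDHG without Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

HJ-Prox replaces a proximal operator by a Gibbs average at temperature $\delta$. Di, Chi and Wu Fung state that the primal–dual hybrid gradient method (PDHG), written without its extrapolation step, converges with HJ-Prox when $\sum_k\sqrt{\delta_k}<\infty$. We show that this iteration in fact needs slow cooling, and we determine how slow. We keep their step sizes and exact averages, and let $\delta_k$ decrease to zero. The iterates approach the saddle set of every convex problem with full-dimensional domains and a nonempty bounded saddle set if and only if $\limsup_k\delta_k\log k=\infty$. For least absolute deviations with an invertible matrix, we find the exact critical value of this upper limit. For almost every solvable standard-form linear program with fewer constraints than variables, the method converges from every starting point if $\sum_k\delta_k=\infty$, and from almost no starting point otherwise. Finally, on one fixed problem in the plane, no schedule gives error $o(1/\sqrt{\log k})$.

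**Keywords:** Proximal, Operator Splitting, Hamilton–Jacobi, Arrow–Hurwicz, Cooling Schedule, Lower Bounds

## 1. Introduction

Splitting methods need proximal operators, and HJ-Prox [1] approximates them from function values alone. Di, Chi and Wu Fung [2, 3] analyze four such methods by treating the approximation as an error that should be made summable. Their PDHG iteration omits the extrapolation step of Chambolle and Pock [4]. Its exact counterpart is therefore the Arrow–Hurwicz method, which can circle a solution forever. For this iteration the error of HJ-Prox is useful, because it damps the circling.

Our contribution is to determine which temperature schedules supply enough damping. The answer resembles Hajek's logarithmic law for simulated annealing [5], although the problem here is convex and the iteration is deterministic. For generic linear programs the law is $\sum_k\delta_k=\infty$, which excludes every schedule allowed by [2, Thm. 6]. We also show that no choice of schedule gives a polynomial worst-case rate.

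## 2. Background

We consider $\min_x f(x)+g(Ax)$ with $A\in\mathbb R^{m\times n}$. Its set of saddle points is
$$Z^\star=\{(x,y):-A^\top y\in\partial f(x),\ Ax\in\partial g^*(y)\}.$$

Work on HJ-Prox has mostly concerned the size of its error, which is $O(\sqrt\delta)$ [2, 6]. This order is sharp [7]. A second line of work views the Gibbs average as the exact proximal map of another function [6, 8]. Naldi et al. [9] use this view to analyze the proximal point method at fixed temperature, where the convex case gives a firmly nonexpansive iteration.

The Arrow–Hurwicz iteration is not averaged, and its failure to converge is well known [10, 11]. In the bilinear case it conserves a quadratic energy [12]. Nan et al. [13, 14] prove $O(1/k)$ rates for its averaged iterates in matrix games, and [14] also gives examples in which the last iterate fails. Stabilizing a monotone iteration by slowly vanishing regularization is a classical idea [15]. There the regularizer is chosen to be strongly convex, whereas the curvature that HJ-Prox adds can be exponentially small. To our knowledge, no valid condition for convergence of the iteration below on general convex problems was previously known.

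### 2.1 Hamilton–Jacobi-based Proximal (HJ-Prox)

For $t,\delta>0$, let $\operatorname{prox}^\delta_{t\varphi}(v)$ be the mean of the density proportional to
$$\exp\Big(-\frac1\delta\Big(\varphi(x)+\frac{\|x-v\|^2}{2t}\Big)\Big).$$
As in [2], the mean is evaluated exactly. The iteration of [2, Thm. 6], which we call HJ-PDHG, is
$$y_k=\operatorname{prox}^{\delta_k}_{\sigma g^*}(y_{k-1}+\sigma Ax_{k-1}),\qquad x_k=\operatorname{prox}^{\delta_k}_{\tau f}(x_{k-1}-\tau A^\top y_k),\qquad k\ge1.$$
The same updates appear in [3, Thm. 3.10].

**Assumption A.** The functions $f,g$ are proper, lower semicontinuous (LSC) and convex. The sets $\operatorname{dom}f$ and $\operatorname{dom}g^*$ have nonempty interior, $Z^\star$ is nonempty and bounded, and $\tau\sigma\|A\|^2<1$.

The interior condition is needed for HJ-Prox to be defined. A *schedule* is a positive nonincreasing sequence $\delta_k\to0$. We say that HJ-PDHG *converges* if $\operatorname{dist}((x_k,y_k),Z^\star)\to0$. For a unique saddle point this is ordinary convergence.

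Put $\Lambda=\limsup_k\delta_k\log k$. For a schedule,
$$\sum_ke^{-c/\delta_k}=\infty\ \text{ if }c<\Lambda,\qquad \sum_ke^{-c/\delta_k}<\infty\ \text{ if }c>\Lambda.\tag{1}$$
The first claim holds because the $k$th partial sum is at least $ke^{-c/\delta_k}$. The second follows by comparison with $\sum_k k^{-p}$ for some $p>1$.

## 3. HJ-Prox-based PDHG

We first state two tools and then the cooling laws. Proofs are in the appendices.

Dividing $x$ by $\sqrt\tau$ and $y$ by $\sqrt\sigma$ leaves $\delta_k$ unchanged and reduces to $\tau=\sigma=1$, $\|A\|<1$. We use this normalization in the two tools and in the proofs. Write
$$F(x,y)=f(x)+g^*(y),\quad P_k=\operatorname{prox}^{\delta_k}_F,\quad u_k=(x_k,y_k),\quad v_k=(x_{k-1}-A^\top y_k,\ y_{k-1}+Ax_{k-1}),$$
so that $u_k=P_k(v_k)$.

**Lemma 1 (Curvature Bounds on HJ-Prox).** *Let $\varphi$ be proper, LSC and convex on $\mathbb R^n$, with full-dimensional domain. Let $P_\delta=\operatorname{prox}^\delta_\varphi$ and $R>0$.*

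*(a) $P_\delta$ is a smooth gradient map with $0\prec\nabla P_\delta\preceq I$. Also $\|P_\delta(v)-P_{\delta'}(v)\|\le2\sqrt n\,|\sqrt\delta-\sqrt{\delta'}|$ for all $v$ and all $\delta,\delta'\ge0$, where $P_0=\operatorname{prox}_\varphi$.*

*(b) There is $c>0$ with $\nabla P_\delta(v)\succeq c\delta I$ for $\|v\|\le R$ and small $\delta$.*

*(c) If $\operatorname{dom}\varphi^*$ has nonempty interior, there is $C$ with $I-\nabla P_\delta(v)\succeq e^{-C/\delta}I$ for $\|v\|\le R$ and small $\delta$.*

Let $d_k=u_k-u_{k-1}$ and $\Delta_k=v_k-v_{k-1}$. Let $J_k$ be the average of $\nabla P_k$ over the segment $[v_{k-1},v_k]$. The damping at step $k$ is measured by
$$\Gamma_k=\langle\Delta_k,J_k(I-J_k)\Delta_k\rangle\ge0 .$$
The next result takes the place of the Krasnosel'skiĭ–Mann theorem. It holds however slowly the temperature falls.

**Proposition 2 (Stability under Cooling).** *Under Assumption A, for every schedule and starting point, the iterates are bounded and $\sum_k\Gamma_k<\infty$. If $\liminf_k\|d_k\|=0$, then HJ-PDHG converges.*

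Lemma 1 gives two scales of damping, $\delta$ and $e^{-C/\delta}$. Each leads to a cooling law.

**Theorem 3 (Logarithmic Cooling Law).** *Fix $\tau,\sigma>0$ and a schedule. The following are equivalent.*

*(i) HJ-PDHG converges from every starting point, on every problem that satisfies Assumption A and for which $\operatorname{dom}g$ or $\operatorname{dom}f^*$ has nonempty interior.*

*(ii) $\limsup_k\delta_k\log k=\infty$.*

The extra interior condition holds whenever $g$ is finite. It cannot be dropped: if $A\ne0$ is a scalar and $f=g^*=0$, then HJ-Prox is exact and no schedule works.

Many problems tolerate faster cooling. Call a problem *resonant* if there are $(x^\star,y^\star)\in Z^\star$ and an eigenvector $w$ of $A^\top A$ with $Aw\ne0$ such that, for some $\epsilon>0$, both of the following hold:

- $f$ is finite and affine on $[x^\star-\epsilon w,\,x^\star+\epsilon w]$;
- $g^*$ is finite and affine on $[y^\star-\epsilon Aw,\,y^\star+\epsilon Aw]$.

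**Theorem 4 (Nonresonant Problems).** *Suppose Assumption A holds, the problem is not resonant, and the schedule has $\sum_k\delta_k=\infty$. Then HJ-PDHG converges from every starting point.*

For polyhedral problems this condition cannot be weakened.

**Theorem 5 (Failure of Summable Schedules).** *Suppose Assumption A holds, $f$ and $g$ are polyhedral, and $Z^\star=\{(x^\star,y^\star)\}$ with*
$$-A^\top y^\star\in\operatorname{ri}\partial f(x^\star),\qquad Ax^\star\in\operatorname{ri}\partial g^*(y^\star).$$
*Suppose $f$ is finite and affine on some nontrivial segment centered at $x^\star$. If the schedule has $\sum_k\delta_k<\infty$, then for Lebesgue-almost every starting point, $x_k$ has no limit.*

## 4. Examples

We work out three examples exactly. The first gives the necessity in Theorem 3.

**Theorem 6 (Least Absolute Deviations).** *Let $f=0$ and $g=\lambda\|\cdot-b\|_1$ with $\lambda>0$. Let $A$ be square and invertible, with $\tau\sigma\|A\|^2<1$.*

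*(i) If a schedule has $\Lambda\ge\lambda^2/(2\sigma)$, then HJ-PDHG converges from every starting point.*

*(ii) Let $\delta_k$ be any positive sequence with $\sum_ke^{-c/\delta_k}<\infty$ for some $c<\lambda^2/(2\sigma)$. Then $x_k\to A^{-1}b$ only if $(x_0,y_0)=(A^{-1}b,0)$.*

Part (ii) applies whenever $\Lambda<\lambda^2/(2\sigma)$, so the threshold is exact. It also applies whenever $\sum_k\sqrt{\delta_k}<\infty$. Hence [2, Thm. 6] is false as stated, even for minimizing $|x|$.

**Corollary 7 (Linear Programming).** *Let $1\le m<n$. Write $\min\{c^\top x:Ax=b,\ x\ge0\}$ using $f=c^\top x+\iota_{\{x\ge0\}}$ and $g=\iota_{\{b\}}$. For almost every $(A,b,c)$ for which the program has a solution, the following holds for all schedules and all step sizes with $\tau\sigma\|A\|^2<1$.*

*(i) If $\sum_k\delta_k=\infty$, then HJ-PDHG converges from every starting point.*

*(ii) If $\sum_k\delta_k<\infty$, then $x_k$ has no limit for almost every starting point.*

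Fast cooling leaves an oscillation, and slow cooling leaves a bias. A single problem can exhibit both.

**Corollary 8 (Lower Bound for All Schedules).** *On $\mathbb R^2$, let $f(s,t)=\frac12t^2+\iota_{\{t\ge0\}}$, $A=(1\ \ 0)$ and $g=|\cdot|$. The unique minimizer is $0$. Let $\tau\sigma<1$, and let the first coordinate of $x_0$ be nonzero. Then for every positive sequence $\delta_k$,*
$$\limsup_{k\to\infty}\sqrt{\log k}\,\|x_k\|\ \ge\ \sqrt{\frac{\tau}{\pi\sigma(1+\tau)}} .$$

## 5. Limitations and Future Work

We do not analyze sampling error. When the saddle point is not unique, we prove convergence to $Z^\star$ but not to a single point. For resonant problems we compute the critical constant only in Theorem 6, and we give no upper bound matching Corollary 8. The negative results concern the last iterate of PDHG without extrapolation. They do not apply to the Chambolle–Pock iteration or to the other three methods in [2].

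## 6. Conclusion

The summability condition for HJ-PDHG cannot be relaxed in the usual way, because the correct condition bounds the temperature from below. Generic linear programs need $\sum_k\delta_k=\infty$, and convergence on the whole class of Theorem 3 needs $\limsup_k\delta_k\log k=\infty$. Polynomial worst-case rates for the last iterate require changing the iteration, for instance by restoring extrapolation.

## Appendix A. Proof of the Curvature Bounds

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line. We use two known inequalities.

- If the density of $X$ is $e^{-\|x-v\|^2/(2s)}$ times a log-concave function, then $\operatorname{Var}\psi(X)\le s\,\mathbb E\|\nabla\psi(X)\|^2$ [16].
- If $X$ has a log-concave density $p$ on $\mathbb R^n$, then $\operatorname{Var}\log p(X)\le n$ [17].

**Proof of Lemma 1.** Let $\phi=\varphi+\frac12\|\cdot-v\|^2$, and let $X$ have density $p\propto e^{-\phi/\delta}$.

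*(a)* The map $P_\delta$ is the gradient of $\frac12\|v\|^2+\delta\log\int e^{-\phi/\delta}$. Its Jacobian is $\operatorname{Cov}(X)/\delta$, which is positive definite and, by [16], at most $I$. Moreover $\partial_\delta P_\delta(v)=\delta^{-1}\operatorname{Cov}(X,\phi(X)/\delta)$. By Cauchy–Schwarz and the two inequalities above, this has norm at most $\sqrt{n/\delta}$. Integrate in $\delta$. The case $\delta'=0$ follows because $P_\delta\to\operatorname{prox}_\varphi$ pointwise [6, 7].

*(b)* Take a closed ball $B(a,\rho)$ on which $\varphi$ is bounded. For $b$ in this ball and $\|v\|\le R$, we have $\phi(b)-\min\phi\le C$. Let $\delta\le\frac12$. Convexity gives
$$\phi((1-\delta)x+\delta b)\le\phi(x)+C\delta .$$
So $X'=(1-\delta)X+\delta b$ has density at most $2^ne^Cp$. For a unit vector $w$, it follows that
$$\delta^2\langle w,b-\mathbb EX\rangle^2=\big(\mathbb E\langle w,X'-\mathbb EX\rangle\big)^2\le2^ne^C\operatorname{Var}\langle w,X\rangle .$$
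For one of the choices $b=a\pm\rho w$, the left side is at least $\delta^2\rho^2$. Divide by $\delta$.

*(c)* We split the Gaussian kernel in two, as in stochastic localization. Give $(X,Y)$ the density proportional to
$$\exp\big(-(\varphi(x)+\|x-y\|^2+\|y-v\|^2)/\delta\big).$$
Then $X$ has density $p$, and $Y$ given $X$ has law $\mathcal N(\frac{X+v}2,\frac\delta4I)$.

Let $\tilde P$ be the HJ-Prox of $\varphi$ with $t=\frac12$ and temperature $\delta$, and put $\tilde J=\nabla\tilde P$. Part (a) applies to it by scaling. Given $Y$, the vector $X$ has mean $\tilde P(Y)$ and covariance $\frac\delta2\tilde J(Y)$. By Prékopa's theorem, [16] applies to $Y$ with $s=\delta/2$. For a unit vector $w$, the law of total variance gives
$$\operatorname{Var}\langle w,X\rangle\le\tfrac\delta2\mathbb E\langle w,\tilde J(Y)w\rangle+\tfrac\delta2\mathbb E\|\tilde J(Y)w\|^2\le\delta\,\mathbb E\langle w,\tilde J(Y)w\rangle .$$
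Hence
$$\langle w,(I-\nabla P_\delta(v))w\rangle\ge\mathbb E\langle w,(I-\tilde J(Y))w\rangle .\tag{2}$$

Let $\mathcal E$ be the Moreau envelope of $\varphi/2$ with parameter $1$. Its conjugate is bounded on some ball, so $\mathcal E(y)\ge\langle q,y\rangle+\rho\|y\|-C$ for some $q$ and $\rho>0$. For a large fixed $T$, every unit $w$, and every $y\perp w$ with $\|y\|\le1$, convexity gives
$$\langle w,\nabla\mathcal E(y+Tw)-\nabla\mathcal E(y-Tw)\rangle\ge\frac{\mathcal E(y+Tw)+\mathcal E(y-Tw)-2\mathcal E(y)}T\ge\rho .$$
By (a), $I-\tilde P\to\nabla\mathcal E$ uniformly. So for small $\delta$, the nonnegative function $\langle w,(I-\tilde J)w\rangle$ has integral at least $c$ over the cylinder $\{y+sw:y\perp w,\ \|y\|\le1,\ |s|\le T\}$.

The mean and covariance of $X$ are uniformly bounded, so $X$ lies in a fixed ball with probability at least $\frac12$. The density of $Y$ on the cylinder is therefore at least $e^{-C/\delta}$. Now (2) gives the claim. ∎

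## Appendix B. Stability of HJ-Prox-based PDHG

We must show that the iterates are bounded, that $\sum_k\Gamma_k<\infty$, and that $\liminf_k\|d_k\|=0$ forces convergence.

Define
$$(Lu)_k=(x_k-x_{k-1}+A^\top y_k,\ y_k-y_{k-1}-Ax_{k-1}),\qquad Q(x,y)=\|x\|^2+\|y\|^2+\langle y,Ax\rangle .$$
The form $Q$ is the energy of [12], and $\frac12\|u\|^2\le Q(u)\le\frac32\|u\|^2$. Direct expansion shows that, for any sequence,
$$Q(u_k)-Q(u_{k-1})=\langle(Lu)_k,u_k+u_{k-1}\rangle .\tag{3}$$
Put $r_k=v_k-u_k=-(Lu)_k$ and $e_k=r_k-r_{k-1}$. By Lemma 1(a), the numbers $\eta_k=\sup_v\|P_{k+1}(v)-P_k(v)\|$ satisfy $\sum_{j\ge k}\eta_j\le C\sqrt{\delta_k}$. Write $\eta=\sum_{k\ge1}\eta_k$.

The proof uses the multiplier and factorization method of Zames and Falb [18], in the discrete form of Willems and Brockett [19]. We need a multiplier whose phase is exact on the band of frequencies at which the iteration can oscillate. We build it by the reflection used in proofs of Bernstein-type inequalities [20].

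**Lemma 9 (Multiplier).** *There is a probability law $(\mu_j)$ on $\mathbb Z\setminus\{0\}$ with mean zero, finite moments of all orders and $\mu_{\pm1}>0$, such that the odd function*
$$\Psi(\omega)=\sum_j\mu_j\big(\sin\omega-\sin((2j+1)\omega)\big)$$
*is nonnegative on $[0,\pi/2]$ and vanishes at those $\omega\in[-\pi/2,\pi/2]$ with $2|\sin\omega|\le\|A\|$.*

*Proof.* Let $\psi(\omega)=\sin\omega$ for $|\omega|\le\pi/6$, and extend it by $\psi(\omega+\pi/3)=-\psi(\omega)$. Its Fourier series is
$$\psi(\omega)=\frac{6\sqrt3}\pi\sum_{l\ge0}\frac{(-1)^l\sin(3(2l+1)\omega)}{9(2l+1)^2-1}.$$
Evaluating at $\pi/6$ shows that the absolute values of the coefficients sum to $\frac12$. The function $\sin\omega-\psi(\omega)$ vanishes on $[-\pi/6,\pi/6]$ and is nonnegative on $[\pi/6,5\pi/6]$.

Convolve it with a smooth even probability density supported in $[-\epsilon,\epsilon]$, where $0<\epsilon<\pi/6$ and $2\sin(\pi/6-\epsilon)>\|A\|$. The result has the required sign and zeros. It equals $\sum_{j\ge0}a_j\sin((2j+1)\omega)$, where the $a_j$ decay rapidly and
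$$s:=a_0-\sum_{j\ge1}|a_j|\ge\cos\epsilon-\tfrac12>0 .$$

For $j\ge1$, set $\mu_j=\max(-a_j,0)$ and $\mu_{-j-1}=\max(a_j,0)$, and set $\mu_{-1}=0$. Then add $s/4$ to each of $\mu_1,\mu_{-1},\mu_{-2}$. With these weights, $\Psi$ is the convolved function. Normalize the total mass to one. The mean vanishes because $0=\Psi'(0)=-2\sum_jj\mu_j$. ∎

We also use the Wiener–Hopf factorization of a mean-zero random walk [21, Chs. XII and XVIII]. Identify each sequence with its generating function. There are $\kappa>0$ and probability laws $\alpha,\beta$ on the positive integers, the laws of the strict descending and ascending ladder heights, such that
$$1-\mu(z)=\kappa\,(1-\alpha(z^{-1}))(1-\beta(z)),\qquad|z|=1.\tag{4}$$
Since $\mu$ has a finite third moment, $\alpha$ and $\beta$ have finite second moments [22]. Also $\alpha_1\ge\mu_{-1}>0$.

For $i\ge0$ let $\bar\alpha_i=\sum_{j>i}\alpha_j$, so that $1-\alpha(z)=(1-z)\bar\alpha(z)$. Define $\bar\beta$ in the same way. Since $\alpha_1>0$, the function $\bar\alpha$ has no zero in the closed unit disc. By Wiener's lemma, $\bar\alpha$ has a summable convolution inverse supported on the nonnegative integers.

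**Proof of Proposition 2.** Fix $K\ge2$ and put $M=\max_{1\le k\le K}\|d_k\|$. For $2\le k\le K$ we have $e_k=-(Ld)_k$, so $\|e_k\|+\|\Delta_k\|\le CM$. In Steps 1–4, constants depend only on $\|A\|$ and the dimension.

*Step 1: approximate subgradient inequalities.* By Lemma 1(a), $I-P_k=\nabla E_k$ for a convex function $E_k$ with 1-Lipschitz gradient. Choose the additive constants so that $E_{k+1}(v_k)=E_k(v_k)$. Define
$$s_k=E_k(v_k)-\tfrac12\|r_k\|^2,\qquad D_{ij}=s_j-s_i-\langle r_i,u_j-u_i\rangle .$$
Then $D_{k-1,k}+D_{k,k-1}=\langle e_k,d_k\rangle$.

Let $\eta_{ij}$ be the sum of $\eta_l$ over $\min(i,j)\le l<\max(i,j)$. We claim that, for $1\le i,j\le K$,
$$D_{ij}\ge-CM|i-j|\,\eta_{ij}.\tag{5}$$
Substituting $u=v-r$ gives
$$D_{ij}=E_j(v_j)-E_i(v_i)-\langle r_i,v_j-v_i\rangle-\tfrac12\|r_j-r_i\|^2 .$$
Convexity and smoothness of $E_i$ give
$$E_i(v_j)\ge E_i(v_i)+\langle r_i,v_j-v_i\rangle+\tfrac12\|\nabla E_i(v_j)-r_i\|^2 .$$
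Since $\|\nabla E_i(v_j)-r_j\|\le\eta_{ij}$, we obtain $D_{ij}\ge E_j(v_j)-E_i(v_j)-\eta_{ij}\|r_j-r_i\|$. Our choice of constants gives $|E_{l+1}(v_j)-E_l(v_j)|\le\eta_l\|v_j-v_l\|$. Summing over $l$ proves (5).

*Step 2: a lower bound.* In Steps 2 and 3 only, replace $u_k,r_k,s_k$ for $k\le0$ by their values at $k=1$, and put $\eta_k=0$ there. Inequality (5) remains true. Set
$$U_k=u_k-\sum_{j\ge1}\alpha_ju_{k-j},\qquad R_k=r_k-\sum_{j\ge1}\beta_jr_{k-j},\qquad \Sigma=\sum_{k\le K}\langle R_k,U_k\rangle .$$
For the following computation, subtract $u_1$ from $u_k$, $r_1$ from $r_k$, and $s_1+\langle r_1,u_k-u_1\rangle$ from $s_k$. This changes neither $\Sigma$ nor $D_{ij}$, and it makes all three sequences vanish for $k\le1$.

Let $\tilde\alpha$ and $\tilde\beta$ be the coefficient sequences of $1-\alpha$ and $1-\beta$. Then
$$\Sigma=\sum_{i,j\le K}W_{ij}\langle r_i,u_j\rangle,\qquad W_{ij}=\sum_{k\le K}\tilde\beta_{k-i}\tilde\alpha_{k-j}.$$
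Every row and column of $W$ sums to zero.

Let $i\ne j$. By (4), summing over all $k\in\mathbb Z$ would give $-\mu_{j-i}/\kappa$. The omitted terms, with $k>K$, are nonnegative. The only possibly negative term has $k=\max(i,j)$. Thus $w_{ij}=-W_{ij}$ satisfies
$$\mu_{j-i}/\kappa\le w_{ij}\le\alpha_{|i-j|}+\beta_{|i-j|}.$$
The zero row and column sums give
$$\Sigma=\sum_{i\ne j}w_{ij}\langle r_i,u_i-u_j\rangle=\sum_{i\ne j}w_{ij}D_{ij}.$$
Moreover,
$$\sum_{i\ne j}w_{ij}|i-j|\eta_{ij}\le2\eta\sum_{t\ge1}t^2(\alpha_t+\beta_t)\le C\eta .$$
Add $CM|i-j|\eta_{ij}$ to each $D_{ij}$ to make it nonnegative, and keep only the terms with $|i-j|=1$. Since $\mu_{\pm1}>0$, this yields
$$\Sigma\ge c\sum_{k=2}^K\langle e_k,d_k\rangle-CM\eta .\tag{6}$$

*Step 3: an upper bound.* Let $d^\circ,e^\circ$ equal $d,e$ for $k\ge2$ and vanish for $k\le1$. Then $U=\bar\alpha*d^\circ$ and $R=\bar\beta*e^\circ$. Also $e^\circ=-Ld^\circ+h$, where $h$ is supported at $k=2$ and $\|h_2\|\le2\|d_1\|$. The contribution of $h$ to $\Sigma$ is at most $CM\|d_1\|$.

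Let $\xi$ be the summable sequence for which $\bar\alpha*\xi$ equals $U$ up to time $K$ and vanishes afterwards. The inverse of $\bar\alpha$ is one-sided, so $\xi_k=d^\circ_k$ for $k\le K$. The remaining contribution to $\Sigma$ is therefore
$$-\sum_{k\in\mathbb Z}\langle(\bar\beta*L\xi)_k,(\bar\alpha*\xi)_k\rangle .\tag{7}$$

Write $\hat\xi=\sum_k\xi_kz^{-k}$ with $z=e^{2i\omega}$ and $|\omega|\le\pi/2$. The symbol of $L$ is
$$ie^{-i\omega}(2\sin\omega\,I+H),\qquad H=\begin{pmatrix}0&-ie^{i\omega}A^\top\\ ie^{-i\omega}A&0\end{pmatrix},$$
where $H$ is Hermitian with norm $\|A\|$. By (4),
$$\bar\beta(z)\bar\alpha(z^{-1})=\frac{1-\mu(z)}{\kappa|1-z|^2},\qquad\text{and}\qquad \operatorname{Re}\big(-ie^{i\omega}(1-\mu(z))\big)=\Psi(\omega).$$
Parseval's identity shows that (7) equals
$$-\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\Psi(\omega)}{\kappa|1-z|^2}\ \hat\xi^{\,*}(2\sin\omega\,I+H)\hat\xi\ d\omega .$$
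Wherever $\Psi(\omega)\ne0$, both $\Psi(\omega)$ and the matrix $2\sin\omega\,I+H$ have the sign of $\omega$. So (7) is nonpositive. With (6), we conclude that
$$\sum_{k=2}^K\langle e_k,d_k\rangle\le CM(\|d_1\|+\eta).\tag{8}$$

*Step 4: the increments are stable.* Apply (3) to the sequence $d$. For $3\le k\le K$, using (5),
$$\begin{aligned}Q(d_k)-Q(d_{k-1})&=-\langle r_k-r_{k-1},u_k-u_{k-2}\rangle\\&=D_{k-1,k-2}-D_{k,k-2}-D_{k-1,k}\\&\le\langle e_{k-1},d_{k-1}\rangle+CM(\eta_{k-2}+\eta_{k-1}).\end{aligned}$$
Both blocks of $P_k$ are nonexpansive, so $\|d_2\|\le C(\|d_1\|+\eta)$. Sum up to an index at which $M$ is attained, and use (8) for that partial sum. This gives
$$M^2\le C(\|d_1\|+\eta)^2+CM(\|d_1\|+\eta),$$
and hence $M\le C(\|d_1\|+\eta)$ for every $K$. Restarting the argument at time $k$, we obtain
$$\sup_{j\ge k}\|d_j\|\le C\big(\|d_k\|+\sqrt{\delta_k}\big).\tag{9}$$

The definition of $J_k$ gives
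$$J_k\Delta_k=d_k+O(\eta_{k-1}),\qquad(I-J_k)\Delta_k=e_k+O(\eta_{k-1}).\tag{10}$$
Since $d_k$ and $e_k$ are bounded, (8) and (10) imply $\sum_k\Gamma_k<\infty$.

*Step 5: the iterates are bounded.* Let $S(x,y)=(A^\top y,-Ax)$ and $\mathcal B=\partial F+S$. This operator is maximal monotone, and $\mathcal B^{-1}(0)=Z^\star$ is nonempty and bounded. Hence $\mathcal B^{-1}$ is nonempty-valued and uniformly bounded on some closed ball of radius $\rho>0$ about $0$ [23, Cor. 12.38]. Monotonicity against a point of $\mathcal B^{-1}(\rho u/\|u\|)$ gives
$$\langle w,u\rangle\ge\rho\|u\|-C(1+\|w\|)\qquad\text{for }w\in\mathcal Bu.\tag{11}$$

Let $\hat u_k=\operatorname{prox}_F(v_k)$ and $\hat r_k=v_k-\hat u_k\in\partial F(\hat u_k)$. These differ from $u_k,r_k$ by $O(\sqrt{\delta_k})$. Since $\|r_k+Su_k\|\le2\|d_k\|$,
$$w_k:=\hat r_k+S\hat u_k\in\mathcal B\hat u_k,\qquad\|w_k\|\le C(\|d_k\|+\sqrt{\delta_k}).\tag{12}$$
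The map $S$ is skew, so (11) gives
$$\langle r_k,u_k\rangle=\langle r_k+Su_k,u_k\rangle\ge(\rho-o(1))\|u_k\|-C .$$
The increments of $\hat u_k$ and $\hat r_k$ are bounded, and $\|r_k\|\le\|u_k\|+C$. The subgradient inequality at $\hat u_{k-1}$ therefore gives
$$\langle r_k,d_k\rangle\le F(\hat u_k)-F(\hat u_{k-1})+o(1)\|u_k\|+C .$$
By (3), $Q(u_k)-Q(u_{k-1})=-2\langle r_k,u_k\rangle+\langle r_k,d_k\rangle$. So $V_k=Q(u_k)-F(\hat u_k)$ satisfies
$$V_k\le V_{k-1}-\rho\|u_k\|+C\qquad\text{for large }k.$$

Next, $|F(\hat u_k)|\le C(1+\|u_k\|)$. The lower bound comes from an affine minorant of $F$. For the upper bound, take $u^\star\in Z^\star$ and use $F(\hat u_k)\le F(u^\star)+\langle w_k-S\hat u_k,\hat u_k-u^\star\rangle$ with $\langle S\hat u_k,\hat u_k\rangle=0$.

At each large $k$, either $V_k\le V_{k-1}$, or $\|u_k\|\le C/\rho$ and then $V_k\le C$. Thus $V_k$ is bounded above, and so $u_k$ is bounded.

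Finally, if $\liminf_k\|d_k\|=0$, then (9) gives $d_k\to0$. By (12) and the closedness of $\mathcal B$, every cluster point of $u_k$ lies in $Z^\star$. ∎

## Appendix C. Convergence under Slow Cooling

Both positive theorems come from examining the iterates at times when the damping is unusually small.

**Lemma 10 (Limit Orbits).** *Suppose Assumption A holds and $\delta_k$ is a schedule. Let $\gamma_k>0$ be nonincreasing, with $\gamma_k=O(\delta_k)$ and $\sum_k\gamma_k=\infty$. There are indices $k_i\to\infty$ such that, for each $j\ge0$,*
$$\Gamma_{k_i+j}/\gamma_{k_i+j}\to0,\qquad u_{k_i+j}\to\bar u_j=(\bar x_j,\bar y_j),\qquad r_{k_i+j}\to(\bar p,\bar q).$$
*The pair $(\bar p,\bar q)$ does not depend on $j$ and lies in every $\partial F(\bar u_j)$. The sequence $\bar u_j$ is bounded and satisfies*
$$\bar y_j=\bar y_{j-1}+A\bar x_{j-1}-\bar q,\qquad\bar x_j=\bar x_{j-1}-A^\top\bar y_j-\bar p.\tag{13}$$

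*Proof.* For each $N$, the sequence $\sum_{j=0}^N\Gamma_{k+j}$ is summable in $k$, while $\gamma_{k+N}$ is not. Their ratio therefore has lower limit zero. Since $\gamma_{k+j}\ge\gamma_{k+N}$ for $j\le N$, a diagonal choice of indices gives the first limit.

By boundedness, we may also assume that $u_{k_i+j}$ and $r_{k_i+j}$ converge for every $j$. Lemma 1(a) and the closedness of $\partial F$ give the subgradient relation. For large $k$, Lemma 1(b) gives $\Gamma_k\ge c\delta_k\|(I-J_k)\Delta_k\|^2$. Hence $e_{k_i+j}\to0$ by (10), and the limit of $r_{k_i+j}$ does not depend on $j$. Passing to the limit in $r=-Lu$ gives (13). ∎

By Proposition 2, HJ-PDHG converges whenever such a limit orbit is constant.

**Proof of Theorem 3.** *We show that convergence on the whole class is equivalent to $\Lambda=\infty$.*

Let $\Lambda=\infty$, and suppose first that $\operatorname{dom}g$ has nonempty interior. The $v_k$ are bounded. Apply Lemma 1(c) to $g^*$ on a ball containing them, and let $C_0$ be the resulting constant. The matrix $J_k$ is block diagonal, so for large $k$,
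$$\Gamma_k\ge e^{-C_0/\delta_k}\|(J_k\Delta_k)^y\|^2,$$
where the superscript denotes the dual block. By (1), Lemma 10 applies with $\gamma_k=e^{-C_0/\delta_k}$. Then (10) shows that $\bar y_j$ is constant. By (13), $\bar x_j$ has constant increments, and these vanish because $\bar x_j$ is bounded.

If instead $\operatorname{dom}f^*$ has nonempty interior, exchange the roles of the two blocks.

Conversely, let $\Lambda<\infty$. Take a small nonzero scalar $A$, and take $\lambda$ with $\lambda^2/(2\sigma)>\Lambda$. By (1), Theorem 6(ii) gives a problem in the class on which HJ-PDHG fails. ∎

**Proof of Theorem 4.** *We show that $\sum_k\delta_k=\infty$ suffices for a nonresonant problem.*

Apply Lemma 10 with $\gamma_k=\delta_k$. The points $\bar x_j$ lie in the closed convex set $\partial f^*(\bar p)$, on which $f$ is affine. Likewise the $\bar y_j$ lie in $\partial g(\bar q)$, on which $g^*$ is affine.

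Let $(x^\star,y^\star)$ be a cluster point of the Cesàro means of $\bar u_j$. It lies in the product of these two sets. Averaging (13) gives $Ax^\star=\bar q$ and $-A^\top y^\star=\bar p$, so it is a saddle point.

The deviations $\xi_j=\bar x_j-x^\star$ and $\zeta_j=\bar y_j-y^\star$ satisfy
$$\zeta_j-\zeta_{j-1}=A\xi_{j-1},\qquad\xi_j-\xi_{j-1}=-A^\top\zeta_j .$$
The component of $\xi_j$ in $\ker A$ is constant, so it vanishes by the choice of $x^\star$. Also $\xi_{j+1}-2\xi_j+\xi_{j-1}=-A^\top A\xi_j$. Hence
$$\xi_j=\sum_s\big(a_s\cos j\theta_s+b_s\sin j\theta_s\big),\qquad2\sin(\theta_s/2)=s,$$
where $s$ ranges over the distinct positive singular values of $A$, and $a_s,b_s\in\ker(A^\top A-s^2I)$. The sequence $\zeta_j$ has a similar expansion.

A nonnegative trigonometric sequence with mean zero vanishes identically. By separation, $0$ lies in the relative interior of $\operatorname{conv}\{\xi_j\}$, and also in that of $\operatorname{conv}\{\zeta_j\}$.

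Suppose some $w\in\{a_s,b_s\}$ is nonzero. The frequencies are distinct, so $w\in\operatorname{span}\{\xi_j\}$, and then $Aw\in\operatorname{span}\{\zeta_j\}$. For small $\epsilon$ it follows that
$$x^\star\pm\epsilon w\in\partial f^*(\bar p),\qquad y^\star\pm\epsilon Aw\in\partial g(\bar q).$$
This makes the problem resonant. So $\xi_j=0$ for all $j$, and the limit orbit is constant. ∎

## Appendix D. Failure of Summable Schedules

**Lemma 11 (Polyhedral Jacobians).** *Let $\varphi$ be polyhedral with full-dimensional domain, and let $p^\star\in\operatorname{ri}\partial\varphi(x^\star)$. Let $\Pi$ be the orthogonal projector onto $V=(\partial\varphi(x^\star)-p^\star)^\perp$. Then*
$$\nabla\operatorname{prox}^\delta_\varphi(v)=\Pi+O(\delta)$$
*as $\delta\to0$, uniformly for $v$ near $x^\star+p^\star$.*

*Proof.* Translate, and subtract an affine function, so that $x^\star=p^\star=0$ and $\varphi(0)=0$. Let $\varphi_0$ be the support function of $\partial\varphi(0)$. Then $\varphi\ge\varphi_0\ge0$, and $\varphi=\varphi_0$ on some ball $B(0,\rho)$. The function $\varphi_0$ depends only on $x_\perp=x-\Pi x$. The relative interior condition gives $\varphi_0(x)\ge\rho_1\|x_\perp\|$ for some $\rho_1>0$.

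Let $\|v\|\le\min(\rho/4,\rho_1/2)$. Consider the unnormalized density
$$\exp\big(-(\varphi(x)+\tfrac12\|x\|^2-\langle v,x\rangle)/\delta\big),$$
and the same density with $\varphi_0$ in place of $\varphi$. They agree on $B(0,\rho)$, and outside it both are at most $e^{-\|x\|^2/(4\delta)}$. The substitution $x=\delta x'$ shows that both have mass at least $c\delta^n$. So the two covariance matrices differ by $O(e^{-c/\delta})$.

For $\varphi_0$, the law is the product of a Gaussian on $V$ with covariance $\delta\Pi$ and a law on $V^\perp$. After the substitution $x_\perp=\delta x'$, the second factor has unnormalized density at most $e^{-\rho_1\|x'\|/2}$ and mass at least $c$. Its covariance in the original variable is therefore $O(\delta^2)$. Divide by $\delta$. ∎

**Proof of Theorem 5.** *We show that, when $\sum_k\delta_k<\infty$, the starting points for which $x_k$ has a limit form a null set.*

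First suppose that $x_k\to\bar x$. Since the iterates are bounded, there are indices $k_i\to\infty$ with $y_{k_i+j}\to\bar y_j$ for every $j\ge0$. These limits form a bounded proximal point sequence, $\bar y_j=\operatorname{prox}_{g^*}(\bar y_{j-1}+A\bar x)$, so their increments tend to zero. Hence $\liminf_k\|d_k\|=0$, and $u_k\to u^\star=(x^\star,y^\star)$ by Proposition 2. It thus suffices to show that the starting points with $u_k\to u^\star$ form a null set.

Let $\Phi_k$ be the map $u_{k-1}\mapsto u_k$. By Lemma 1(a), it is smooth and injective with invertible Jacobian. In particular, preimages of null sets are null.

Let $\Pi_f$ and $\Pi_g$ be the projectors of Lemma 11 for $f$ and $g^*$ at the saddle point. On a ball $\mathcal U$ about $u^\star$, and for large $k$, we have $\nabla\Phi_k=T+O(\delta_k)$, where
$$T(x,y)=\big(\Pi_f(x-A^\top y'),\,y'\big),\qquad y'=\Pi_g(y+Ax).$$

The range of $T$ lies in $\mathcal V=\operatorname{ran}\Pi_f\times\operatorname{ran}\Pi_g$. The direction of a segment centered at $x^\star$ on which $f$ is affine lies in $\operatorname{ran}\Pi_f$, so $\mathcal V\ne\{0\}$. Identity (3), applied with the matrix $\Pi_gA\Pi_f$, shows that $T$ preserves $Q$ on $\mathcal V$. Hence $\mathbb R^{n+m}=\mathcal V\oplus\ker T$.

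Write $w=w'+w''$ in this decomposition, and use the norm $|w|=Q(w')^{1/2}+\|w''\|$. Then $Tw\in\mathcal V$ and $|Tw|=|w'|$.

Take two trajectories that stay in $\mathcal U$ from time $K$ on and converge to $u^\star$. Their difference satisfies $w_k=Tw_{k-1}+O(\delta_k|w_{k-1}|)$. Summability gives $|w_k|\le C|w_K|$, with $C$ independent of $K$. It follows that
$$0=\lim_k|w_k'|\ge|w'_K|-C|w_K|\sum_{j>K}\delta_j .$$
For all large $K$ this implies $|w_K'|\le|w_K''|$.

So the states at time $K$ of all such trajectories lie on a Lipschitz graph over a subset of $\ker T$. This graph is null because $\ker T$ is a proper subspace. Pull it back to time $0$, and take the union over $K$. ∎

## Appendix E. Example Details

### E.1 Least Absolute Deviations

Shift $x$ by $A^{-1}b$ and normalize the step sizes. The problem becomes $f=0$ and $g^*=\iota_{[-\ell,\ell]^n}$, with $\ell=\lambda/\sqrt\sigma$. Its unique saddle point is $0$.

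In each dual coordinate, HJ-Prox is the mean $P(v)$ of the density $p\propto e^{-(t-v)^2/(2\delta)}$ on $[-\ell,\ell]$. Integration by parts gives
$$1-P'(v)=(\ell-P(v))\,p(\ell)+(\ell+P(v))\,p(-\ell).$$
The function $P$ is odd, with $|P(v)|\le|v|$. For $|v|<\ell$ and $\delta\le1$, the normalizing constant of $p$ lies between $c\sqrt\delta$ and $\sqrt{2\pi\delta}$. Therefore
$$\frac{\ell-|v|}{\sqrt{2\pi\delta}}\,e^{-(\ell-|v|)^2/(2\delta)}\le1-P'(v)\le\frac C{\sqrt\delta}\,e^{-(\ell-|v|)^2/(2\delta)}.\tag{14}$$

**Proof of Theorem 6.** *(i) We show convergence when $\Lambda\ge\ell^2/2$.*

Fix $\epsilon\in(0,\ell)$. By (1), Lemma 10 applies with $\gamma_k=e^{-(\ell-\epsilon)^2/(2\delta_k)}$. We claim that $\|\bar y_j-\bar y_{j-1}\|_\infty\le2\epsilon$ for all $j\ge1$.

Suppose some coordinate moves by more than $2\epsilon$ at step $j$. The corresponding coordinate of $\bar q$ is normal to $[-\ell,\ell]$ at two distinct points, so it is zero. Along $k=k_i+j$, the corresponding coordinates of $v_{k-1}$ and $v_k$ thus converge to those of $\bar y_{j-1}$ and $\bar y_j$.

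For large $i$, the interval between them contains a fixed closed interval of positive length inside $\{\epsilon<|v|<\ell\}$. By (14), the corresponding diagonal entry $\jmath_k$ of $J_k$ satisfies $1-\jmath_k\ge c\gamma_k$. By (10), $\jmath_k\to1$. Hence $\Gamma_k\ge c\gamma_k$ along these indices, which contradicts Lemma 10. The claim follows.

By (13), $A(\bar x_j-\bar x_{j-1})=\bar y_{j+1}-2\bar y_j+\bar y_{j-1}$. Since $A$ is invertible, $\liminf_k\|d_k\|\le C\epsilon$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$ and apply Proposition 2.

*(ii) We show that $x_k\to0$ forces $u_0=0$ when $\sum_ke^{-c_0/\delta_k}<\infty$ for some $c_0<\ell^2/2$.*

The hypothesis forces $c_0>0$ and $\delta_k\to0$. If $x_k\to0$, then $A^\top y_k=x_{k-1}-x_k\to0$, and so $u_k\to0$.

Choose $\epsilon\in(0,\ell)$ with $(\ell-\epsilon)^2/2>c_0$. For large $k$, the dual block of $v_k$ lies in $[-\epsilon,\epsilon]^n$. The primal block of $r_k$ is zero, so (14) and $P(0)=0$ give $\|r_k\|\le Ce^{-c_0/\delta_k}\|u_{k-1}\|$. By (3),
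$$Q(u_k)\ge\big(1-Ce^{-c_0/\delta_k}\big)Q(u_{k-1}).$$
The product of these factors over large $k$ is positive. Thus $u_k\to0$ forces $u_K=0$ for some $K$. Each step is injective and fixes $0$, so $u_0=0$. ∎

### E.2 Linear Programming

**Proof of Corollary 7.** Outside a null set of data, every $m\times m$ submatrix of $A$ is invertible, and every basis has nonzero basic variables and nonzero nonbasic reduced costs. If the program is solvable, an optimal basis $B$ then has strictly positive basic variables and strictly positive nonbasic reduced costs. The primal–dual solution is therefore unique and strictly complementary. Also $f$ is affine near $x^\star$ along the basic coordinates. Theorem 5 gives (ii).

For (i), Theorem 4 shows that it suffices to exclude resonance. A resonant eigenvector $w$ must have $w_i=0$ for $i\notin B$, and such an index exists because $m<n$. Then $Aw$ is an eigenvector of $AA^\top$ orthogonal to the column $a_i$ of $A$. Hence
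$$\det\big[a_i,\ AA^\top a_i,\ \dots,\ (AA^\top)^{m-1}a_i\big]=0 .$$

This determinant is a nonzero polynomial in $A$. To see this, take $A=(D\ \ 0)O$, where $D$ is diagonal with distinct positive entries and $O$ is orthogonal with no zero in column $i$. The determinant is then a nonzero multiple of a Vandermonde determinant. So resonance occurs only on a null set. ∎

### E.3 The Lower Bound

**Proof of Corollary 8.** Write $x_k=(s_k,t_k)$. The pair $(s_k,y_k)$ follows the iteration of Theorem 6 with $A=\lambda=1$ and $b=0$.

If $\limsup_k\delta_k\log k<1/(2\sigma)$, then Theorem 6(ii) shows that $s_k\not\to0$. The upper limit in the corollary is then infinite.

Otherwise, note that $t_{k-1}\ge0$ for $k\ge2$, and that scalar HJ-Prox is increasing. So $t_k$ is at least the value of HJ-Prox at $0$. That value is the mean of a half-normal law with variance parameter $\delta_k\tau/(1+\tau)$, which gives
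$$t_k\ge\sqrt{\frac{2\tau\delta_k}{\pi(1+\tau)}} .$$
Multiply by $\sqrt{\log k}$ and use $\limsup_k\delta_k\log k\ge1/(2\sigma)$. ∎
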